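# On the best frequency window function in Shannon's sampling formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how accurate a truncated Shannon sampling series can be when it is regularized by the best possible frequency window function. A function of bandwidth $\delta<\pi$ is reconstructed on $[-L,L]$ from its samples at the integers $|k|\le L+m$. The window, which may depend on $m$, decreases from $1$ on $[-\delta,\delta]$ to $0$ outside $[-b,b]$, where $\delta<b\le 2\pi-\delta$ are fixed. For $L\ge m^2$ and $m\to\infty$, we show that the minimal worst case error has the exact order $m^{-(1+\omega)/2}\,\mathrm e^{-\kappa m}$. Here $\kappa$ is the exponent known from the tail energy of the kernel, and $\omega\in(0,1)$ is the harmonic measure of that part of the stopband which is not aliased to the signal band. For $b<2\pi-\delta$, we prove that $\kappa$ is the true exponent if and only if $L/m\to\infty$. On shorter intervals, piecewise linear windows do exponentially better. For $b=\pi$ and large $m$, it follows that the $\sinh$-type time window beats every frequency window if $L/m$ is large, but is beaten if $L/m$ and $\delta$ are small.

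AMS *Subject Classifications*: 94A20, 41A25, 31A15.

## 1 Introduction

Shannon's sampling theorem expresses a bandlimited function through its equispaced samples, and every computation with it has to truncate an infinite series. We write $\hat f(v)=\int_{\mathbb R}f(t)\,\mathrm e^{-\mathrm ivt}\,\mathrm dt$ and $\operatorname{sinc}x=\sin x/x$. For $0<\delta<\pi$, let $\mathcal B_\delta$ be the space of continuous $f\in L^2(\mathbb R)$ with $\operatorname{supp}\hat f\subseteq[-\delta,\delta]$.

Fix $b$ with $\delta<b\le2\pi-\delta$. A *frequency window function* is an even continuous function $\hat\psi\colon\mathbb R\to[0,1]$ which is non-increasing on $[0,\infty)$ and satisfies
$$\hat\psi(v)=1\quad\text{for }|v|\le\delta,\qquad \hat\psi(v)=0\quad\text{for }|v|\ge b.\tag{1.1}$$
Each $f\in\mathcal B_\delta$ then equals $\sum_{k\in\mathbb Z}f(k)\,\psi(\cdot-k)$. To reconstruct $f$ on $[-L,L]$, $L\in\mathbb N$, one keeps $m$ additional samples on either side and uses
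$$(P_{\psi,T}f)(t):=\sum_{k=-T}^{T}f(k)\,\psi(t-k),\qquad T=L+m.$$
We study the worst case error and its infimum over all frequency window functions,
$$E_{L,m}(\psi):=\sup_{f\in\mathcal B_\delta,\ \|f\|_{L^2}\le1}\ \max_{|t|\le L}|f(t)-(P_{\psi,T}f)(t)|,\qquad E^*_{L,m}:=\inf_{\psi}E_{L,m}(\psi).$$

Kircheis, Potts and Tasche [8] compare this method with regularization by a time window function. After rescaling time by $L$, their setting is $b=\pi$, $\delta=\pi/(1+\lambda)$ and $2m\ll L$, where $\lambda$ is the oversampling parameter. They obtain algebraic rates for several frequency windows and the rate $\mathrm e^{-(\pi-\delta)m}$ for the $\sinh$-type time window, and they decide in favor of the latter. However, that time window is tuned to $m$, whereas their frequency windows are not, and these estimates are all upper bounds. How small is $E^*_{L,m}$, and does the ranking survive?

Fixed smooth windows give subexponential rates, see [2, 13]. Windows depending on $m$ give exponential rates, as Helms and Thomas [5] and Knab [10] showed. The closest work is that of Chen and Zhang [1]. For $b=2\pi-\delta$ they minimize the tail energy $\int_{|t|\ge m}|\psi|^2$, which controls the error through the Cauchy–Schwarz inequality. Using a theorem of Eremenko and Yuditskii [3], they show that its minimum is $\mathrm e^{-2\kappa m+o(m)}$, with the constant $\kappa$ in (2.3) below. Related exponents occur in filter design [12]. These results give no lower bound for the error itself, since the omitted terms may cancel. The optimal error of *arbitrary* methods on a unit interval was determined by Huang and Zhang [7].

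In this paper we estimate the error itself, and find that cancellation matters. For large $m$ and $L\ge20m/\delta$ we prove
$$C^{-1}\,m^{-(1+\omega)/2}\,\mathrm e^{-\kappa m-Cm^2/L}\le E^*_{L,m}\le C\,m^{-(1+\omega)/2}\,\mathrm e^{-\kappa m},\tag{1.2}$$
where $C=C(\delta,b)$ and $\omega\in(0,1)$ is explicit. For $L\ge m^2$ this is the exact order, and it is smaller than the best Cauchy–Schwarz bound by the factor $m^{-\omega/2}$.

For $L\le\theta m$, cancellation improves the exponent as well. This holds for every $\theta>0$ if $b<2\pi-\delta$, and for small $\theta$ if $b=2\pi-\delta$. In particular, in the setting of [1] we obtain, for every $\delta$, kernels whose error has a strictly larger exponent than the one proved there. We do not determine the optimal exponent for $L\le\theta m$. All results are asymptotic in $m$, and the constants are not optimized.

The paper is structured as follows. Section 2 introduces $\kappa$ and $\omega$. The upper bound in (1.2) is Theorem 3.2, and the lower bound is Theorem 4.3. Section 5 treats short intervals. Finally, in Section 6 we return to the comparison with the $\sinh$-type window.

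## 2 Worst case error and decay constants

We write $A\lesssim B$ for $A\le CB$, and we assume $m\ge m_0$. In Sections 2–4, the constants $C$ and $m_0$ depend only on $(\delta,b)$. They can be chosen uniformly on compact subsets of $\{0<\delta<\pi,\ \delta<b\le2\pi-\delta\}$.

Put $\|g\|^2:=\frac1{2\pi}\int_{-\delta}^\delta|g(u)|^2\,\mathrm du$. Fourier inversion and duality give
$$E_{L,m}(\psi)=\max_{|t|\le L}\|e_t\|,\qquad e_t(u):=1-\sum_{|k|\le T}\psi(t-k)\,\mathrm e^{-\mathrm iu(t-k)}.\tag{2.1}$$
By (1.1) and Poisson's formula, we also have
$$e_t(u)=\sum_{|k|>T}\psi(t-k)\,\mathrm e^{-\mathrm iu(t-k)}\quad\text{in }L^2([-\delta,\delta]).\tag{2.2}$$
We divide the frequency axis into the transition bands, the signal band with its aliases, and the rest of the stopband:
$$S:=\{\delta<|v|<b\},\qquad D:=[-\delta,\delta]+2\pi\mathbb Z,\qquad G:=\{|v|>b\}\setminus D.$$
Apart from the points $\pm b$, the set $X:=\mathbb R\setminus S$ is the disjoint union of $D$ and $G$.

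For $\operatorname{Im}z\ge0$, let $r(z):=\sqrt{(z^2-\delta^2)(z^2-b^2)}$ with $r(z)\sim z^2$ at infinity. Then $r$ is real on $X$, positive for $|v|>b$, and equal to $\pm\mathrm i|r|$ on $\pm(\delta,b)$. Define $c\in(\delta,b)$ by $\int_\delta^b(v^2-c^2)\,|r(v)|^{-1}\,\mathrm dv=0$, and set
$$\Theta(z):=\int_0^z\frac{\zeta^2-c^2}{r(\zeta)}\,\mathrm d\zeta,\qquad M:=\operatorname{Im}\Theta,\qquad\vartheta:=\Theta(\delta)>0.$$
The two decay constants are
$$\kappa:=M(c)=\int_\delta^c\frac{c^2-v^2}{|r(v)|}\,\mathrm dv,\tag{2.3}$$
$$\omega:=\int_G\varpi(v)\,\mathrm dv,\qquad\varpi(v):=\frac1{\pi\,r(v)}\Big(\kappa+\frac{c\,|r(c)|}{v^2-c^2}\Big).\tag{2.4}$$
The substitution $v=b\operatorname{dn}x$ shows that $\kappa/b$ is the maximum of Jacobi's zeta function with modulus $\sqrt{1-\delta^2/b^2}$.

**Lemma 2.1.** *Let $d:=(b^2-\delta^2)/2$. Then $c$ and $\kappa$ depend smoothly on $(\delta,b)$, and the following hold.*

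1. *$\Theta$ is real on $X$ and equals $\pm\vartheta+\mathrm iM$ on $\pm(\delta,b)$, where $0<M\le\kappa$, $M'(c)=0$ and $M''(c)<0$. Moreover, $\Theta(-\bar z)=-\overline{\Theta(z)}$ and $\Theta(z)=z+\mathcal O(1)$.*
2. *$M(c+\mathrm iy)-\kappa\gtrsim\min\{y,y^2\}$ for $y\ge0$.*
3. *$\Theta'(v)\ge(1+d^2v^{-4})^{1/2}$ and $-\Theta''(v)\ge2d^2v^{-5}$ for $v>b$.*
4. *$(b-\delta)/2\le\kappa<b-\delta$.*

*Proof.* Put $\mu:=(b^2+\delta^2)/2$. The substitution $v^2=\mu+d\cos\phi$, $0<\phi<\pi$, turns $\mathrm dv/|r|$ into $\mathrm d\phi/(2v)$. This gives the smoothness. It also gives $c^2\le\mu$, because $\int_0^\pi v^{-1}\cos\phi\,\mathrm d\phi\le0$.

Assertion 1 follows from the boundary values of $r$, the choice of $c$, and $\Theta'(z)=1+\mathcal O(z^{-2})$.

The bounded harmonic function $\arg\Theta'$ has boundary values in $\{0,\pm\pi/2\}$. Hence $\partial_yM=\operatorname{Re}\Theta'>0$ for $y>0$. Together with the expansions at $c$ and at infinity, this proves 2.

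Assertion 3 follows from $c^2\le\mu$, from $r^2=(v^2-\mu)^2-d^2\le v^4$, and from
$$-\Theta''(v)=2v\,\big((v^2-\mu)(\mu-c^2)+d^2\big)\,r(v)^{-3}.$$

Finally, differentiation shows that
$$M(v)+M(\delta b/v)=\frac{|r(v)|}{v}=\sqrt{(b-\delta)^2-(v-\delta b/v)^2},\qquad v\in[\delta,b].$$
Taking $v=\sqrt{\delta b}$ and $v=c$ yields 4. ∎

Note that the lower bound in assertion 4 is known, with strict inequality, from [1, Lemma 3.2].

## 3 Construction of a frequency window function

The tail of our kernel $\psi$ will be composed of frequencies in $X$. Those in $G$ cancel in (2.2), so their amplitudes may be $\sqrt m$ times larger than those in $D$. We prescribe these amplitudes by a function of Szegő type, as in Widom's work on extremal polynomials [14].

Consider the entire functions
$$w(z):=(b^2-z^2)(\cos\delta-\cos z)\operatorname{sinc}^3(z/2),\qquad p(z):=z\,w(z)^{10}.$$
The function $w$ is even, positive on $S$, and zero at $\pm b$ and on $\partial D$. On the real axis, $w$, $w'$ and $w''$ are $\mathcal O((1+|v|)^{-1})$. Furthermore,
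$$|p(z)|\lesssim(1+|z|)^{-9}\,\mathrm e^{25|\operatorname{Im}z|},\qquad\frac{|w(v)|}{r(v)}\lesssim|v|^{-3}\quad\text{for }|v|>b.\tag{3.1}$$
Let $h:=\frac12\ln(1+mw^8)$ on $G$ and $h:=0$ elsewhere. For $\operatorname{Im}z>0$ define
$$H(z):=\frac{r(z)}{\pi\mathrm i}\int_G\frac{h(v)}{r(v)\,(v-z)}\,\mathrm dv,\qquad\gamma:=\frac1\pi\int_G\frac{h(v)}{r(v)}\,\mathrm dv=\mathcal O(\ln m).$$

**Lemma 3.1.** *The function $H$ is continuous for $\operatorname{Im}z\ge0$ and has the following properties.*

1. *$\operatorname{Re}H=h$ on $X$, $H$ is real on $S$, and $H(-\bar z)=\overline{H(z)}$.*
2. *For each fixed $m$, the function $H(z)-\mathrm i\gamma z$ is bounded.*
3. *$|H'(v)|\lesssim m^{3/8}\,v^4/r(v)$ for $|v|>b$.*
4. *$|H(z)-H(c)|\lesssim|z-c|\ln m$ in a fixed neighborhood of $c$ and on $c+\mathrm i[0,\infty)$.*
5. *$\gamma\kappa+H(c)=\frac\omega2\ln m+\mathcal O(1)$.*

*Proof.* For $j\le2$, the $j$-th derivative of $\ln(1+x^8)$ is $\mathcal O(|x|^{3-j})$ on $\mathbb R$. With $x=m^{1/8}w$, this gives $|h^{(j)}|\lesssim m^{3/8}|w|^{3-j}$. Since $w$ vanishes on $\partial G$ and at $\pm b$, the even function $q:=h/r$ belongs to $C^2(\mathbb R)$, and $\|q^{(j)}\|_{L^2}\lesssim m^{3/8}$ for $j\le2$.

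The Cauchy integral of a function $g$ with $g,g'\in L^2$ is continuous on the closed half-plane. It is bounded by $\|\hat g\|_{L^1}\lesssim\|g\|_{L^2}+\|g'\|_{L^2}$. Applying this to $q$ and $q'$ gives the continuity and 3. The Plemelj formula gives 1.

For 2, insert
$$\frac1{v-z}=-\frac1z-\frac v{z^2}+\frac{v^2}{z^2(v-z)}$$
and apply the same bound to $v^2q$. This is possible because $q$ and $q'$ are $\mathcal O(v^{-10})$ for fixed $m$.

In a narrow vertical strip around $c$, we have $|v-z|\gtrsim1+|z|$ for $v\in G$, and hence $|H(z)|\lesssim(1+|z|)\ln m$. Since $H$ continues analytically across $S$, Cauchy's estimate gives 4.

By symmetry, $\gamma\kappa+H(c)=\int_Gh\,\varpi\,\mathrm dv$. On $G$ we have $4\ln|w|\le h-\frac12\ln m\le C$, and $\varpi\ln|w|$ is integrable. This proves 5. ∎

For any even test function $h$ supported in $\{|v|>b\}$, the function $\operatorname{Re}H+\gamma M$ extends by reflection to a bounded harmonic function on $\mathbb C\setminus X$. It has boundary values $h$, and its value at $c$ is $\int h\varpi$. Thus $\omega$ is the harmonic measure of $G$ at $c$ in $\mathbb C\setminus X$. In particular, $0<\omega<1$.

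Now let $\sigma=\pi n/\vartheta$, where $n$ is the largest integer with $\sigma-\gamma+25\le m$. We define a frequency window function by (1.1) and
$$\hat\psi(v):=\frac1I\int_{|v|}^bp(x)\,\mathrm e^{\sigma M(x)+H(x)}\,\mathrm dx\quad(v\in S),\qquad I:=\int_\delta^bp\,\mathrm e^{\sigma M+H}\,\mathrm dx.\tag{3.2}$$

**Theorem 3.2.** *Let $0<\delta<\pi$, $\delta<b\le2\pi-\delta$ and $m\ge m_0$. Then the window (3.2) satisfies*
$$E_{L,m}(\psi)\le C\,m^{-(1+\omega)/2}\,\mathrm e^{-\kappa m}\qquad\text{for all }L\in\mathbb N.$$

*Proof.* (i) We have $\sigma=m+\gamma+\mathcal O(1)$. Restricting the integral $I$ to $|x-c|\le m^{-1/2}$ and using Lemma 3.1, we find
$$I\gtrsim m^{-1/2}\,\mathrm e^{\sigma\kappa+H(c)}\gtrsim m^{(\omega-1)/2}\,\mathrm e^{\kappa m}.\tag{3.3}$$
Put $F:=(-1)^np\,\mathrm e^{-\mathrm i\sigma\Theta+H}$. Since $\sigma\vartheta=\pi n$, we have $\hat\psi'=-F/I$ on both components of $S$. For $t\ge m$, the function $F(z)\,\mathrm e^{\mathrm izt}$ is $\mathcal O(|z|^{-9})$ in the upper half-plane, so its integral over $\mathbb R$ vanishes. Integration by parts therefore gives
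$$\psi(t)=\frac{\mathrm i}{t\,I}\big(a_D(t)+a_G(t)\big)\quad(t\ge m),\qquad a_Y(t):=\frac1{2\pi}\int_YF(v)\,\mathrm e^{\mathrm ivt}\,\mathrm dv.\tag{3.4}$$
It suffices to show that
$$\Big\|\sum_{j=0}^{\ell-1}a_Y(x+j)\,\mathrm e^{-\mathrm iuj}\Big\|\lesssim1\qquad(x\in\mathbb R,\ \ell\in\mathbb N,\ Y=D,G).\tag{3.5}$$
Indeed, $\psi$ is even, and $|t-k|>m$ in (2.2). Summation by parts with the decreasing weights $1/(x+j)$ then bounds both tails in (2.2) by $C/(mI)$, and (3.3) gives the assertion.

(ii) On $D$ we have $|F|=|p|$. Hence the numbers $a_D(x+j)$ are Fourier coefficients of a function bounded by $\sum_{k}|p(u+2\pi k)|\lesssim1$. Parseval's equality yields (3.5) for $Y=D$.

(iii) For $Y=G$ we sum the geometric series. By symmetry, it remains to prove
$$\Big|\int_b^\infty B(v)\,\mathrm e^{\mathrm i\phi(v)}\,\mathrm dv\Big|\lesssim1,\qquad B(v):=\frac{p(v)\,\mathrm e^{H(v)}}{1-\mathrm e^{\mathrm i(v-u)}}\,\mathbf 1_G(v),\quad\phi(v):=tv-\sigma\Theta(v),$$
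uniformly in $t\in\mathbb R$ and $|u|\le\delta$. On $G$ we have $|\mathrm e^H|\lesssim\sqrt m$ and
$$|1-\mathrm e^{\mathrm i(v-u)}|\ge\cos\delta-\cos v\gtrsim|v\,w(v)|.$$
Thus $B$ vanishes continuously on $\partial G$. By (3.1) and Lemma 3.1,
$$|B(v)|\lesssim m^{1/2}v^{-9},\qquad|B'(v)|\lesssim m^{7/8}v^{-7}.$$

On $(b+j-1,b+j)$, $j\in\mathbb N$, Lemma 2.1 gives $\phi''\ge\Lambda:=m/(Cj^5)$. Hence $|\phi'(v)|\ge\Lambda|v-v_0|$ for some $v_0$ in the closed interval. We estimate the part $|v-v_0|<m^{-1/2}$ trivially. On the rest we integrate by parts, using that $1/\phi'$ is monotone on each piece. The integral over this interval is then at most a constant times
$$\Big(m^{-1/2}+\frac{m^{1/2}}{\Lambda}\Big)\sup|B|+\frac{\ln m}{\Lambda}\,\sup|B'|\lesssim j^{-2}.$$
Summation over $j$ finishes the proof. ∎

## 4 Lower bound on long intervals

In this section $\hat\psi$ is any measurable function with $|\hat\psi|\le1$ and (1.1). It need not be even, real or monotone. First we show that the two tails in (2.2) cannot compensate for each other. Put $\beta(u):=\cos u-\cos\delta$.

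**Lemma 4.1.** *Let $\varepsilon:=E_{L,m}(\psi)$ and $R:=\{m+1\le|x|\le m+2L\}$. Then $|\psi|\lesssim\varepsilon$ on $R$. Moreover, whenever $x,x+1,\dots,x+\ell-1\in R$,*
$$\Big\|\beta(u)\sum_{j=0}^{\ell-1}\psi(x+j)\,\mathrm e^{-\mathrm iu(x+j)}\Big\|\lesssim\varepsilon.\tag{4.1}$$

*Proof.* Let $-L\le t<t+\ell\le L$. By (2.1) we have $e_{t+\ell}-e_t=\Sigma_--\Sigma_+$, where $\Sigma_-$ and $\Sigma_+$ are the sums in (4.1) with $x=t-T$ and $x=t+T+1$. Their nodes lie in the negative and the positive part of $R$, respectively. Every sum in (4.1) occurs in this way.

The function $\beta^2$ has double zeros at $\pm\delta$, so $\int_{-\delta}^\delta\beta^2\,\mathrm e^{\mathrm iuk}\,\mathrm du=\mathcal O(|k|^{-3})$. With $\Psi:=\max_R|\psi|$, it follows that
$$|\langle\beta\Sigma_-,\beta\Sigma_+\rangle|\lesssim\Psi^2\sum_{i,j\ge0}(2m+2+i+j)^{-3}\lesssim\Psi^2/m.$$
Since $\|\beta(\Sigma_--\Sigma_+)\|\le4\varepsilon$, we obtain $\|\beta\Sigma_\pm\|^2\le16\varepsilon^2+C\Psi^2/m$. The case $\ell=1$ gives $\|\beta\|^2\Psi^2\le16\varepsilon^2+C\Psi^2/m$. Hence $\Psi\lesssim\varepsilon$ for $m\ge m_0$, and (4.1) follows. ∎

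Next we construct a test function by reversing the sign of the exponent in $F$.

**Lemma 4.2.** *There is a function $g\in L^1(\mathbb R)$ with $\|g\|_{L^2}\lesssim1$ such that*

1. *$g=0$ on $S$, and $\hat g=0$ on $[-m-1,m+1]$;*
2. *$|g|\le|p|$ on $D$, and $\|(g\mathbf 1_G)^\wedge\|_{L^1}\lesssim1$;*
3. *$\big|\int_{-\delta}^\delta g\,\mathrm dv\big|\gtrsim m^{-(1+\omega)/2}\,\mathrm e^{-\kappa m}$.*

*Proof.* This time let $\sigma=\pi n/\vartheta$, where $n$ is the smallest integer with $\sigma-\gamma-25\ge m+1$. Put
$$A:=(-1)^np\,\mathrm e^{\mathrm i\sigma\Theta-H},\qquad g:=\operatorname{Im}A\big|_{\mathbb R}.$$
The function $A$ is real on $S$, and it is $\mathcal O(|z|^{-9}\mathrm e^{-(m+1)\operatorname{Im}z})$ in the upper half-plane. Hence $\hat A(t)=0$ for $t\le m+1$, which proves 1.

On $X$ we have $|A|=|p|\,\mathrm e^{-h}\le|p|$. On $G$ we use $\mathrm e^{-h}\le m^{-1/2}w^{-4}$ and $\sigma|\Theta'|+|H'|\lesssim m\,v^4/r$. With (3.1), this gives
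$$|A|\lesssim m^{-1/2}|v|^{-5},\qquad|A'|\lesssim m^{1/2}|v|^{-3}.$$
Moreover, $A=0$ on $\partial G$. So 2 follows from the Carlson–Beurling inequality $\|\hat f\|_{L^1}^2\lesssim\|f\|_{L^2}\|f'\|_{L^2}$.

By Cauchy's theorem and $A(-\bar z)=-\overline{A(z)}$,
$$\int_{-\delta}^\delta g\,\mathrm dv=\operatorname{Im}\int_{-c}^cA\,\mathrm dv=-2\operatorname{Re}\int_0^\infty A(c+\mathrm iy)\,\mathrm dy.$$
Lemmas 2.1 and 3.1 show that
$$\mathrm e^{\sigma\kappa+H(c)}A(c+\mathrm iy)=\begin{cases}p(c)\,\mathrm e^{\sigma M''(c)y^2/2}\,\big(1+\mathcal O(m^{-1/5})\big)&:\ y\le m^{-2/5},\\[0.5ex]\mathcal O\big(\mathrm e^{-m\min\{y,y^2\}/C}\big)&:\ y>m^{-2/5}.\end{cases}$$
Therefore $\big|\int_{-\delta}^\delta g\big|\gtrsim m^{-1/2}\mathrm e^{-\sigma\kappa-H(c)}$. Now 3 follows from $\sigma=m+\gamma+\mathcal O(1)$ and assertion 5 of Lemma 3.1. ∎

**Theorem 4.3.** *Let $0<\delta<\pi$, $\delta<b\le2\pi-\delta$, $m\ge m_0$ and $L\ge20m/\delta$. Then every measurable $\hat\psi$ with $|\hat\psi|\le1$ and (1.1) satisfies*
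$$E_{L,m}(\psi)\ge C^{-1}\,m^{-(1+\omega)/2}\,\mathrm e^{-\kappa m-Cm^2/L}.$$
*In particular, $E^*_{L,m}$ has the exact order $m^{-(1+\omega)/2}\mathrm e^{-\kappa m}$ for $L\ge m^2$.*

*Proof.* (i) Lemma 4.1 gives no information far beyond $|x|=2L$. We therefore insert the factor of Helms and Thomas,
$$K(x):=\operatorname{sinc}^{7m}\Big(\frac{\mathrm e\,x}{2L}\Big).$$
It is positive and decreasing on $[0,2L]$, and $|K|\le\mathrm e^{-7m}$ for $|x|\ge2L$. It is the Fourier transform of a probability density $\chi$ on $[-\eta,\eta]$, where $\eta:=7\mathrm e\,m/(2L)\le\delta/2$.

Let $g$ be the function of Lemma 4.2 for the pair $(\delta_1,b_1):=(\delta-\eta,b+\eta)$. We mark all quantities belonging to this pair by the index 1. Note that $b_1\le2\pi-\delta_1$ and that these pairs stay in a compact set. By (1.1),
$$\int_{-\delta_1}^{\delta_1}g\,\mathrm dv=\int_{\mathbb R}\hat\psi\,(g*\chi)\,\mathrm dv=\int_{|x|\ge m+1}\psi(x)\,K(x)\,\hat g(x)\,\mathrm dx.\tag{4.2}$$

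(ii) By the Cauchy–Schwarz inequality, the range $|x|>2L$ contributes $\mathcal O(\mathrm e^{-7m})$. Let $\psi_0:=\psi K$ for $m+1\le|x|\le2L$ and $\psi_0:=0$ elsewhere. The remaining part of (4.2) equals
$$\int_{\mathbb R}\psi_0\,(g\mathbf 1_{G_1})^\wedge\,\mathrm dx+\int_{D_1}\hat\psi_0\,g\,\mathrm dv.$$
With $\varepsilon:=E_{L,m}(\psi)$, the first term is $\mathcal O(\varepsilon)$ by Lemmas 4.1 and 4.2. For the second term we write
$$\hat\psi_0(u+2\pi k)=\int_0^1\mathrm e^{-2\pi\mathrm ikx}\sum_{j\in\mathbb Z}\psi_0(x+j)\,\mathrm e^{-\mathrm iu(x+j)}\,\mathrm dx.$$
Summation by parts and (4.1) give $\|\beta\,\hat\psi_0(\cdot+2\pi k)\|\lesssim\varepsilon$ for every $k\in\mathbb Z$. For $|u|\le\delta_1$ we have $0\le\cos u-\cos\delta_1\le\beta(u)$, and thus $|g(u+2\pi k)|\lesssim\beta(u)(1+|k|)^{-9}$. So the second term is $\mathcal O(\varepsilon)$ as well. Altogether,
$$m^{-(1+\omega_1)/2}\,\mathrm e^{-\kappa_1m}\lesssim\varepsilon+\mathrm e^{-7m}.$$
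Since $\kappa_1<2\pi<7$ by Lemma 2.1, the last term can be dropped for $m\ge m_0$.

(iii) By Lemma 2.1 we have $\kappa_1=\kappa+\mathcal O(\eta)$. For $v>b$, formula (2.4) gives $\varpi_1(v+\eta)=(1+\mathcal O(\eta))\,\varpi(v)$. On $(b,\infty)$, the sets $G_1-\eta$ and $G$ differ only by the intervals $(2\pi k+\delta-2\eta,\,2\pi k+\delta]$, $k\ge1$, on which $\varpi\lesssim k^{-2}$. Hence $\omega_1=\omega+\mathcal O(\eta)$. The assertion follows from $\eta m\lesssim m^2/L$. ∎

**Remark 4.4.** With $h=0$, the same functions determine the order of the minimal tail energy. In this case $I\gtrsim m^{-1/2}\mathrm e^{\kappa m}$, so (3.4) and Plancherel's theorem give
$$\int_{|t|\ge m}|\psi|^2\,\mathrm dt\lesssim m^{-1}\mathrm e^{-2\kappa m}.$$
Conversely, for every $\hat\psi\in L^2$ with (1.1), the corresponding test function satisfies $\|g\|_{L^2}\lesssim1$ and
$$m^{-1/2}\mathrm e^{-\kappa m}\lesssim\Big|\int_{\mathbb R}\hat\psi\,g\,\mathrm dv\Big|=\Big|\int_{|t|\ge m}\psi\,\hat g\,\mathrm dt\Big|.$$
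Thus the minimal tail energy has the exact order $m^{-1}\mathrm e^{-2\kappa m}$, which sharpens the logarithmic asymptotics in [1, Theorem 3.3]. For $L\ge m^2$, its square root exceeds $E^*_{L,m}$ by a factor of order $m^{\omega/2}$.

## 5 Faster decay on short intervals

The sum $P_{\psi,T}f$ involves $\psi(x)$ only for $|x|\le2T-m$. We may therefore take a kernel supported in $[-m,m]$ and repeat it with a period of at least $2T$. This amounts to sampling its Fourier transform $\Phi$ on a grid. On $G$, the function $\Phi$ then has to be small only at the grid points. Placing zeros on a grid in this way is familiar from Rakhmanov's work on polynomials of a discrete variable [11].

To keep the window monotone, we use the Chebyshev–Markov–Stieltjes argument; compare [6] for its use with entire functions.

**Lemma 5.1.** *Let $\xi\in(\delta,b)$, and let $Q(z)=\prod_{j=1}^\infty(1-z^2/x_j^2)$ have exponential type at most $m$. Assume that $0<x_1\le x_2\le\dots$, that $x_1\le\delta$, and that no $x_j$ lies in $(\delta,b)$. Then there is an even entire function $\Phi$ of type at most $m$ which is non-increasing on $[\delta,b]$, takes values in $[0,1]$ there, and satisfies*
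$$|\Phi(v)-\mathbf 1_{(-\xi,\xi)}(v)|\le\frac{\xi}{2\,|v^2-\xi^2|^{1/2}}\,\frac{|Q(v)|}{|Q(\xi)|},\qquad v\in\mathbb R\setminus\{\pm\xi\}.$$

*Proof.* Let $n$ be so large that $x_n\ge b$, and put $R_n(x):=\prod_{j\le n}(1-x/x_j^2)$. Let $\Pi_n$ be the Hermite interpolant of $\mathbf 1_{(-\infty,\xi^2)}$ at the zeros of $R_n$, which has degree less than $n$. By Rolle's theorem, $\Pi_n'$ has $n-2$ zeros in the convex hulls of the two groups of nodes, and hence no others. So $\Pi_n$ decreases from $1$ to $0$ between the two groups.

For $\operatorname{Re}x\ne\xi^2$, the residue theorem gives
$$\mathbf 1_{\{\operatorname{Re}x<\xi^2\}}-\Pi_n(x)=\frac{R_n(x)}{2\pi\mathrm i}\int_{\xi^2-\mathrm i\infty}^{\xi^2+\mathrm i\infty}\frac{\mathrm d\zeta}{R_n(\zeta)\,(\zeta-x)}.$$
Since all zeros are real and $0<x_1<\xi$, we have $|R_n(\xi^2+\mathrm iy)|\ge|R_n(\xi^2)|\,(1+y^2/\xi^4)^{1/2}$. By the Cauchy–Schwarz inequality, the right-hand side has modulus at most
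$$\frac{\xi}{2\,|\operatorname{Re}x-\xi^2|^{1/2}}\,\frac{|R_n(x)|}{|R_n(\xi^2)|}.$$
This bound is locally integrable in the plane. The mean value property therefore yields
$$|\Pi_n(x)|\le1+C\max_{|x'-x|\le1}|R_n(x')|\,/\,|R_n(\xi^2)|.$$
By Montel's theorem, a subsequence converges to an entire function $\Pi$. Both bounds pass to the limit, so $\Phi(z):=\Pi(z^2)$ has the required properties. ∎

Let $\theta>0$. We call a nonempty set $J=-J$ *$\theta$-admissible* if it is a finite union of bounded open intervals with disjoint closures, $\bar J\subset G$, and $\Theta'>1+\theta$ on $\bar J$. Let $\Gamma_J(z,v)$ be the Green function of $\mathbb C\setminus(X\setminus J)$, with singularity $-\ln|z-v|$. Put
$$\kappa_J(\theta):=\sup_{\delta<\xi<b}\Big(M(\xi)+\frac1\pi\int_J\Gamma_J(\xi,v)\,\big(\Theta'(v)-1-\theta\big)\,\mathrm dv\Big).\tag{5.1}$$
The choice $\xi=c$ shows that $\kappa_J(\theta)>\kappa$.

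**Theorem 5.2.** *Let $0<\delta<\pi$ and $\delta<b\le2\pi-\delta$. Let $J$ be $\theta$-admissible and $\kappa'<\kappa_J(\theta)$. Then for every sufficiently large $m$ there is a piecewise linear frequency window function with*
$$E_{L,m}(\psi)\le\mathrm e^{-\kappa'm}\qquad\text{for all }L\le\theta m.$$

*Proof.* Constants may now depend on all fixed data, but not on $m$ or $L$.

(i) Extend $M$ by $M(\bar z)=M(z)$. It is harmonic off $X$ and has the Riesz measure $\pi^{-1}\Theta'\,\mathrm dv$ on $X$. Choose $\xi\in(\delta,b)$ and $\rho>1+\theta$ such that $\Theta'>\rho$ on $\bar J$ and $W(\xi)>\kappa'$, where
$$W(z):=M(z)+\frac1\pi\int_J\Gamma_J(z,v)\,\big(\Theta'(v)-\rho\big)\,\mathrm dv.$$
The function $W$ is even, nonnegative and uniformly continuous. It vanishes on $X\setminus J$, is harmonic off $X$, and has the Riesz measure $\pi^{-1}\rho\,\mathrm dv$ on $J$. Hence it is subharmonic in $\mathbb C$.

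We have $W(z)\le|\operatorname{Im}z|+C$ and, by reflection near $0$, also $W(z)\le C|z|$. Let $V(x)$ be the Riesz mass of $(0,x]$. Then $V$ is continuous, $V(\delta)>0$, and $V(x)\le Cx$ by Jensen's formula. For an even subharmonic function of this growth with $W(0)=0$, Hadamard's representation [4, Chapter 4] reads
$$W(z)=\int_0^\infty\ln|1-z^2/x^2|\,\mathrm dV(x).$$

(ii) Put $\sigma:=m-1$ and $\Delta:=\pi/(\rho\sigma)$. Take the points $\min\{x:\sigma V(x)=j\}$, $j\in\mathbb N$, all of which lie in $X$. In each component of $J\cap(0,\infty)$ they have spacing $\Delta$, and we replace them there by the points of $\Delta\mathbb Z$ in that component. The counting function $\nu$ of the resulting sequence satisfies
$$|\nu(x)-\sigma V(x)|\le C\min\{1,mx\}.$$
Let $Q_0(z)$ be the product of the factors $1-z^2/x^2$ over this sequence. For $\operatorname{Im}z\ge1/m$, integration by parts gives
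$$\big|\ln|Q_0(z)|-\sigma W(z)\big|\le C\int_0^\infty\frac{\min\{1,mx\}\,|z|^2}{x\,|x^2-z^2|}\,\mathrm dx\le C_1\ln\big(m(2+|z|)\big).$$
Since the zeros are real, $|Q_0(v+\mathrm iy)|$ increases with $|y|$. Moreover, $|Q_0(\xi+\mathrm i/m)|\le C|Q_0(\xi)|$, because the sum of $(\xi-x)^{-2}$ over all zeros is $\mathcal O(m)$.

Fix an integer $s\ge C_1+2$ and put $Q(z):=Q_0(z)\operatorname{sinc}^s(z/s)$. For large $m$, this function satisfies the assumptions of Lemma 5.1 and vanishes on $J\cap\Delta\mathbb Z$. By the uniform continuity of $W$,
$$|Q(\xi)|\ge\mathrm e^{mW(\xi)-o(m)},\qquad|Q(v)|\le\mathrm e^{o(m)}(1+|v|)^{-2}\quad\text{if }\operatorname{dist}(v,X\setminus J)\le\Delta.$$
Thus Lemma 5.1 yields a function $\Phi$ with
$$|\Phi(v)-\mathbf 1_{(-\xi,\xi)}(v)|\le\varepsilon_m(1+|v|)^{-2},\qquad\varepsilon_m=\mathrm e^{-mW(\xi)+o(m)},\tag{5.2}$$
whenever $\operatorname{dist}(v,X\setminus J)\le\Delta$ or $v\in J\cap\Delta\mathbb Z$. By the Paley–Wiener theorem, $\Phi$ is the Fourier transform of a continuous function $\phi$ supported in $[-m,m]$.

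(iii) Let $\hat\psi$ be the linear spline with nodes $\Delta\mathbb Z$ and values
$$a_j:=\begin{cases}1&:\ |j\Delta|\le\delta+\Delta,\\ \Phi(j\Delta)&:\ \delta+\Delta<|j\Delta|<b-\Delta,\\ 0&:\ |j\Delta|\ge b-\Delta.\end{cases}$$
This is a frequency window function, and
$$\psi(x)=\operatorname{sinc}^2(\Delta x/2)\,\frac\Delta{2\pi}\sum_{j\in\mathbb Z}a_j\,\mathrm e^{\mathrm ij\Delta x}.$$
By (5.2), replacing all $a_j$ by $\Phi(j\Delta)$ changes this expression by $\mathcal O(\varepsilon_m)$. Poisson's formula then gives
$$\psi(x)=\phi_1(x)+\mathcal O(\varepsilon_m)\quad\text{for }|x|\le2\rho\sigma-m,\qquad\phi_1(x):=\operatorname{sinc}^2(\Delta x/2)\,\phi(x).$$
For large $m$ and $L\le\theta m$, this range contains all $t-k$ with $|t|\le L$ and $|k|\le T$. Also, $\phi_1(t-k)=0$ for $|k|>T$. A second application of Poisson's formula therefore yields
$$e_t(u)=1-\sum_{k\in\mathbb Z}\hat\phi_1(u+2\pi k)\,\mathrm e^{2\pi\mathrm ikt}+\mathcal O(m\,\varepsilon_m).$$
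The value $\hat\phi_1(v)$ is an average of $\Phi$ over $[v-\Delta,v+\Delta]$, and $D\subset X\setminus J$. So (5.2) gives $e_t(u)=\mathcal O(m\,\varepsilon_m)$ for $|u|\le\delta$. Since $W(\xi)>\kappa'$, the assertion follows from (2.1). ∎

**Corollary 5.3.**

(a) *Let $b<2\pi-\delta$ and $L=L(m)$. Then $\frac1m\ln E^*_{L,m}\to-\kappa$ as $m\to\infty$ if and only if $L/m\to\infty$.*

(b) *Let $b=\pi$. For every $A>0$ there are $\delta_A,\theta_A>0$ with the following property. For each $\delta<\delta_A$ and all sufficiently large $m$, we have $E^*_{L,m}\le\mathrm e^{-Am}$ for $L\le\theta_Am$.*

*Proof.* (a) If $L/m\to\infty$, we apply Theorems 3.2 and 4.3. Otherwise $L\le\theta m$ along a subsequence, for some $\theta$. Since $(b,2\pi-\delta)\subset G$ and $\Theta'(v)\to\infty$ as $v\downarrow b$, a $\theta$-admissible set exists. Theorem 5.2 then gives a larger exponent along this subsequence.

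(b) For $\delta<\varepsilon<1/7$, let
$$J:=\{v:\ \pi<|v|<1/\varepsilon,\ \operatorname{dist}(v,2\pi\mathbb Z\cup\{\pm\pi\})>\varepsilon\}\supset[4,5].$$
Here $d>4$. By Lemma 2.1 there is $\theta=\theta(\varepsilon)>0$, independent of $\delta$, such that $J$ is $\theta$-admissible and $\Theta'-1-\theta\ge10^{-2}$ on $[4,5]$.

The function $\Gamma_J$ dominates the Green function $\Gamma^\varepsilon$ of the domain in which the slit $[-\delta,\delta]$ is enlarged to $[-\varepsilon,\varepsilon]$. As $\varepsilon\downarrow0$, these domains increase to the complement of a countable set, which has no Green function. Hence $\Gamma^\varepsilon\uparrow\infty$, and (5.1) with $\xi=2$ gives
$$\kappa_J(\theta)\ge\frac1{100\pi}\int_4^5\Gamma^\varepsilon(2,v)\,\mathrm dv\to\infty.$$
It remains to fix a sufficiently small $\varepsilon$ and apply Theorem 5.2. ∎

**Remark 5.4.** Step (iii) of the proof of Theorem 5.2 uses only that the sum contains every $k$ with $|t-k|<m$ and no $k$ with $|t-k|>(1+2\theta)m$. It therefore also covers the setting of [1], where $b=2\pi-\delta$, $t\in[0,1]$ and $-m<k\le m$. Since $\Theta'>1$ on $G$, admissible sets exist for small $\theta$.

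Thus, for every $\delta$, the class considered in [1] contains monotone windows whose uniform error decays with an exponent larger than $\kappa$. Their tail energy is not small, because $\psi$ has further peaks near $\pm2\rho\sigma$, but the omitted terms cancel for $f\in\mathcal B_\delta$. By [7], no method in that setting can exceed the exponent $2\ln\cot(\delta/4)$.

## 6 Comparison with the sinh-type time window function

Finally, let $b=\pi$ as in [8], and put $a:=\pi-\delta$. On $[-L,L]$, the $\sinh$-type regularized Shannon sampling formula equals $P_{\psi_{\sinh},T}f$ with
$$\psi_{\sinh}(t):=\operatorname{sinc}(\pi t)\,\frac{\sinh\big(a\sqrt{m^2-t^2}\big)}{\sinh(am)}\,\mathbf 1_{[-m,m]}(t).$$
So both methods have the same samples at their disposal.

**Theorem 6.1.** *Let $b=\pi$.*

(a) *For every $\delta\in(0,\pi)$ there are $\theta_0,\varepsilon>0$ such that, for all large $m$ and $L\ge\theta_0m$,*
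$$E^*_{L,m}\ge\mathrm e^{\varepsilon m}\,E_{L,m}(\psi_{\sinh}).$$

(b) *There are $\delta_1,\theta_1>0$ such that, for each $\delta<\delta_1$, all large $m$ and $L\le\theta_1m$,*
$$E^*_{L,m}\le\mathrm e^{-m}\,E_{L,m}(\psi_{\sinh}).$$

*Proof.* (a) By [9, Theorem 4.2], we have $E_{L,m}(\psi_{\sinh})\le(4+9\sqrt{am})\,\mathrm e^{-am}$ whenever $am\ge\pi$. Since $\kappa<a$ by Lemma 2.1, the assertion follows from Theorem 4.3.

(b) We need a lower bound for the $\sinh$-type formula. The identity (2.1) also holds for $\psi_{\sinh}$, and $\int_0^1e_t\,\mathrm dt=1-\hat\psi_{\sinh}$. Put $\mathcal J(x):=J_1(x)/x$, where $J_1$ is the Bessel function of order one. The Fourier transform of the window [9, (4.8)] gives, for $|u|\le\delta$,
$$\hat\psi_{\sinh}'(u)=\frac{am^2}{2\sinh(am)}\Big[\mathcal J\big(m\sqrt{(\pi+u)^2-a^2}\big)-\mathcal J\big(m\sqrt{(\pi-u)^2-a^2}\big)\Big].$$
On $[\delta-m^{-3},\delta]$ the bracket tends uniformly to $-\frac12$. Hence
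$$E_{L,m}(\psi_{\sinh})\ge\|1-\hat\psi_{\sinh}\|\gtrsim m^{-5/2}\,\mathrm e^{-am}.$$
Now Corollary 5.3 (b) with $A=5$ proves the assertion. ∎

Table 6.1 lists the two exponents for the oversampling parameters used in [8].

| $\lambda$ | best frequency window: $\kappa$ | $\sinh$-type time window: $\pi-\delta$ |
|:-:|:-:|:-:|
| $0.5$ | $0.526$ | $1.047$ |
| $1$ | $0.797$ | $1.571$ |
| $2$ | $1.084$ | $2.094$ |

*Table 6.1: Rounded decay exponents for $b=\pi$, $\delta=\pi/(1+\lambda)$ and $L/m\to\infty$.*

In summary, the preference of [8] for the $\sinh$-type window is justified against every frequency window with $b=\pi$ when $1\ll m\ll L$. At moderate oversampling, the best such window then needs almost twice as many additional samples for the same accuracy. The condition $m\ll L$ cannot be omitted, since the ranking is reversed on short intervals with strong oversampling.
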